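# LOCAL AND SECOND-ORDER CHARACTERIZATIONS OF A-QUASICONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets $A$ of linear perturbations for which $A$-quasiconvexity can be tested locally. For convex $A\subset\mathbb R^n$, Kuroiwa, Popovici, and Suzuki characterize this property by a condition on the Clarke subdifferential at all pairs of points. We consider proper lower semicontinuous functions on a Banach space whose domain is convex and has nonempty interior, and give a necessary and sufficient condition on $A$ for nearby pairs to suffice. In $\mathbb R^n$ with $n\ge2$, $n+1$ affinely independent perturbations are enough, and three are enough if the function is continuous on its domain. Both numbers are optimal. For upper semicontinuous real-valued functions on an open convex subset of $\mathbb R^n$, we show that a second-order viscosity condition at noncritical points characterizes $A$-quasiconvexity exactly when $A$ is not contained in a line.

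2020 *Mathematics Subject Classification.* 26B25, 49J52, 46N10.

*Key words and phrases.* $A$-quasiconvexity, Clarke subdifferential, local quasimonotonicity, strong maximum principle.

## 1. Introduction

Convexity is a local property. For instance, a $C^2$ function on an open convex set is convex if its Hessian is positive semidefinite at every point. Quasiconvexity is different. A function on the real line which increases, stays constant for a while, and then decreases is quasiconvex near every point, but is not quasiconvex. Similarly, the classical necessary condition

$$\langle\nabla f(x),d\rangle=0\ \Longrightarrow\ \langle\nabla^2f(x)d,d\rangle\ge0 \tag{1.1}$$

is not sufficient for quasiconvexity, as $f(x)=-x^4$ shows.

A function $f$ is called $A$-quasiconvex if $f-\langle v,\cdot\rangle$ is quasiconvex for every $v\in A$, see [1, 12]. The set $A=\{0\}$ gives quasiconvexity, and the whole dual space gives convexity. A ball centered at the origin gives the robust quasiconvexity of [4, 15]. It is natural to ask for which sets $A$ the notion is local.

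Several characterizations are known. In [2], Aussel, Corvellec, and Lassonde prove that a lower semicontinuous (lsc) function is quasiconvex exactly when its Clarke subdifferential is quasimonotone. In [12], Kuroiwa, Popovici, and Suzuki characterize $A$-quasiconvexity of lsc functions for convex $A\subset\mathbb R^n$. In [6], Bui, Khanh, and Trinh treat balls by means of Fréchet subgradients in Asplund spaces. These criteria involve all pairs of points, however far apart.

Second-order criteria have also been studied. In [8], Crouzeix shows that (1.1) is sufficient when the gradient does not vanish, and in [9], Crouzeix and Ferland allow critical points which are local minimizers. In [5], Barron, Goebel, and Jensen study (1.1) in the viscosity sense, and obtain a second-order characterization of $A$-quasiconvexity when $A$ is a ball.

In this paper, we allow an arbitrary nonempty set $A$ and prove the following.

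- Consider proper lsc functions on a Banach space whose domain is convex and has nonempty interior. We find all sets $A$ for which the subdifferential criterion needs to be checked only for nearby points (Theorem 3.6). We do the same for the functions in this class which are continuous on their domain.
- For upper semicontinuous (usc) real-valued functions on an open convex subset of $\mathbb R^n$, the viscosity form of (1.1) at noncritical points, imposed on each perturbation, is a characterization if and only if $A$ is not contained in a line (Theorem 3.9).
- For locally Lipschitz functions on an open convex set, a pointwise subdifferential condition is a characterization for exactly the same sets $A$ (Theorem 3.10).

In particular, if a $C^2$ function on an open convex set satisfies (1.1) after each of three non-collinear linear perturbations, then all three perturbed functions are quasiconvex. No assumption on critical points is needed. When $A$ is a ball, the passage from local to global can be made on each line separately. For finite sets this is impossible, and we use a strong maximum principle instead.

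Section 2 contains the notation and the known results that we use. In Section 3, we prove the maximum principle and the three characterizations. In Section 4, we compare them with [6, 12], determine the sets $A$ for which the Hessian test is valid, and give examples on the limits of the results.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $A$ is a nonempty subset of $X^*$. We identify $\mathbb R^n$ with its dual. We write $B(z,r)$ for an open ball, $[a,b]$ for a segment, and $\mathrm{cl}$, $\mathrm{int}$, $\mathrm{co}$ for the closure, interior, and convex hull.

For $f:X\to\mathbb R\cup\{\infty\}$ and $v\in X^*$, put

$$f_v=f-\langle v,\cdot\rangle,\qquad \mathrm{dom}f=\{x\mid f(x)<\infty\},\qquad L(f,\le,\alpha)=\{x\mid f(x)\le\alpha\}.$$

We call $f$ proper if $\mathrm{dom}f\ne\emptyset$. It is quasiconvex on a convex set $C$ if $f\le\max\{f(a),f(b)\}$ on $[a,b]$ for all $a,b\in C$. It is *locally quasiconvex* if every point of $\mathrm{dom}f$ is the center of a ball on which $f$ is quasiconvex.

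The Clarke subdifferential $\partial^Cf(x)$ consists of all $u\in X^*$ such that $(u,-1)$ is a Clarke normal to the epigraph of $f$ at $(x,f(x))$. It is empty outside $\mathrm{dom}f$. It depends only on the values of $f$ near $x$, and $\partial^Cf_v=\partial^Cf-v$. The following inequality appears in all of our first-order conditions:

$$\min\{\langle u-v,y-x\rangle,\ \langle w-v,x-y\rangle\}\le0. \tag{2.1}$$

An operator $T$ is quasimonotone on a set $C$ if (2.1) holds with $v=0$ for all $x,y\in C$, $u\in T(x)$ and $w\in T(y)$.

**Proposition 2.1** ([2]). *A proper lsc function $f$ on $X$ is quasiconvex if and only if $\partial^Cf$ is quasimonotone on $X$.*

Thus, for any $A$, a proper lsc function $f$ is $A$-quasiconvex if and only if (2.1) holds for all $v\in A$, $x,y\in X$, $u\in\partial^Cf(x)$ and $w\in\partial^Cf(y)$. For convex $A$, this global condition takes the following form.

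**Theorem 2.2** ([12, Theorem 3.4]). *Let $f$ be proper and lsc on $\mathbb R^n$, and let $A$ be convex. Then $f$ is $A$-quasiconvex if and only if every pair $x,y\in\mathbb R^n$ satisfies one of the following:*

(i) *$\langle u-w,y-x\rangle\le0$ for all $u\in\partial^Cf(x)$ and $w\in\partial^Cf(y)$;*

(ii) *$\langle u-v,y-x\rangle\le0$ for all $v\in A$ and $u\in\partial^Cf(x)$;*

(iii) *$\langle w-v,x-y\rangle\le0$ for all $v\in A$ and $w\in\partial^Cf(y)$.*

We use three further known results.

**Proposition 2.3** ([17]). *Let $g$ be lsc on $X$, and let $a,b\in\mathrm{dom}\,g$ be distinct. Then there exist $c\in[a,b)$, $x_k\to c$ and $u_k\in\partial^Cg(x_k)$ such that*

$$\liminf_k\langle u_k,b-x_k\rangle\ge\frac{\|b-c\|}{\|b-a\|}\,(g(b)-g(a)),\qquad \liminf_k\langle u_k,b-a\rangle\ge g(b)-g(a).$$

**Proposition 2.4** ([14, 16]). *Let $K\subset\mathbb R^n$ be closed and connected. If each point of $K$ has a neighborhood whose intersection with $K$ is convex, then $K$ is convex.*

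**Proposition 2.5** ([7, Section 2.3]). *Let $g$ be locally Lipschitz on an open convex set $\Omega\subset X$.*

(i) *If $\phi$ is $C^1$ and $g-\phi$ has a local maximum at $x$, then $\phi'(x)\in\partial^Cg(x)$.*

(ii) *If $E$ is a finite-dimensional subspace and $x\in\Omega\cap E$, then every element of $\partial^C(g|_{\Omega\cap E})(x)$ is the restriction of an element of $\partial^Cg(x)$.*

(iii) *For distinct $a,b\in\Omega$, there exist $y\in(a,b)$ and $w\in\partial^Cg(y)$ with $g(b)-g(a)=\langle w,b-a\rangle$.*

We also need a local form of Proposition 2.1. The argument is that of [2], and we repeat it to show that it stays inside a ball.

**Proposition 2.6.** *Let $g$ be proper and lsc on $X$, with convex domain. Then $g$ is locally quasiconvex if and only if every point of $\mathrm{dom}\,g$ is the center of a ball on which $\partial^Cg$ is quasimonotone.*

*Proof.* Suppose that $g$ is quasiconvex on $B(z,2r)$, where $z\in\mathrm{dom}\,g$. Redefine $g$ to be $\infty$ outside $\mathrm{cl}B(z,r)$. Proposition 2.1 shows that $\partial^Cg$ is quasimonotone on $B(z,r)$.

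For the converse, we first note a consequence of Proposition 2.3. If $g(a)<g(b)<\infty$ and $p=b+s(b-a)$ with $s\ge0$, then $\langle u_k,p-x_k\rangle>0$ for large $k$.

Let $\partial^Cg$ be quasimonotone on an open ball $V$. Suppose that $a,b\in V$, $z\in(a,b)$ and $g(z)>\max\{g(a),g(b)\}$. Since the domain is convex, $g(z)$ is finite. Applying the note to $a,z$ and $p=b$, we obtain $x_k\to c\in[a,z)$ and $u_k\in\partial^Cg(x_k)$ with $\langle u_k,b-x_k\rangle>0$.

Write $z=(1-\mu)c+\mu b$. By lower semicontinuity, we can fix $k$ so large that $x_k\in V$ and the point $z'=(1-\mu)x_k+\mu b$ satisfies $g(b)<g(z')<\infty$. Applying the note to $b,z'$ and $p=x_k$, we obtain $y_j\to c'\in[b,z')$ and $w_j\in\partial^Cg(y_j)$ with $\langle w_j,x_k-y_j\rangle>0$. The vector $c'-x_k$ is a positive multiple of $b-x_k$. Hence, for large $j$, we have $y_j\in V$ and $\langle u_k,y_j-x_k\rangle>0$. This contradicts quasimonotonicity. □

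## 3. Local characterizations of A-quasiconvexity

We begin with a property which lies between the local conditions and quasiconvexity.

**Definition 3.1.** A function $g$ has the *triangle property* on a convex set $C$ if, for all $x,y,z\in C$ and $\alpha\in\mathbb R$,

$$g\le\alpha\text{ on }[x,y]\cup[y,z]\quad\Longrightarrow\quad g\le\alpha\text{ on }[x,z].$$

Suppose that $g$ has this property, and that $C_1,C_2\subset C$ are convex sets with a common point. Taking that point as $y$, we obtain

$$g\le\alpha\text{ on }C_1\cup C_2\quad\Longrightarrow\quad g\le\alpha\text{ on }\mathrm{co}(C_1\cup C_2). \tag{3.1}$$

The following strong maximum principle is our main tool. It needs no semicontinuity.

**Lemma 3.2.** *Let $U\subset\mathbb R^n$ be open and convex, let $f:U\to(-\infty,0]$, and let $v_1,v_2$ be linearly independent. Assume that $f_{v_1}$ and $f_{v_2}$ have the triangle property on $U$. If $\sup_Bf<0$ for some ball $B\subset U$, then $f<0$ on $U$.*

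*Proof.* Let $W$ be the set of points of $U$ which have a neighborhood on which $\sup f<0$. We claim that, for $v\in\{v_1,v_2\}$,

$$a\in W,\quad y\in U,\quad\langle v,y-a\rangle=0\quad\Longrightarrow\quad y\in W. \tag{3.2}$$

We may assume that $a=0$. Take $\delta>0$ and a ball $B_0\subset U$ centered at $0$ on which $f\le-2\delta$ and $|\langle v,\cdot\rangle|<\delta$. Choose $p\in B_0$ with $\langle v,p\rangle<0$, and then $\lambda\in(0,1)$ with $q=y+\lambda(y-p)\in U$. Put

$$\eta=\tfrac12\langle v,q\rangle=-\tfrac\lambda2\langle v,p\rangle\in(0,\delta),\qquad P=\{x\in U\mid\langle v,x\rangle>\eta\}.$$

Then $q\in P$ and $-p\in B_0\cap P$. We have $f_v\le-\delta$ on $B_0$, and $f_v\le-\eta$ on $P$ because $f\le0$. By (3.1), $f_v\le-\eta$ on the open set $\mathrm{co}(B_0\cup P)$, which contains $y\in[p,q]$. Since $\langle v,y\rangle=0$, it follows that $f\le-\eta/2$ near $y$. This proves (3.2).

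Since $v_1^\perp+v_2^\perp=\mathbb R^n$, there is a linear map $\pi$ with $\pi h\in v_1^\perp$ and $h-\pi h\in v_2^\perp$ for all $h$. Let $y\in U$, and let $h$ be small. By (3.2), either all or none of the points $y$, $y+\pi h$, $y+h$ belong to $W$. Thus $W$ is open and closed in $U$. It is nonempty, so $W=U$. □

Next, we record what local quasiconvexity gives without any perturbation.

**Lemma 3.3.** *Let $g$ be proper, lsc and locally quasiconvex on $X$, and let $[a,b]\subset\mathrm{dom}\,g$. Then:*

(i) *$g$ attains its maximum on $[a,b]$;*

(ii) *if this maximum exceeds $\max\{g(a),g(b)\}$, then $g$ is constant on a nondegenerate subsegment of $[a,b]$;*

(iii) *$g$ has the triangle property on $X$.*

*Proof.* By compactness, $[a,b]$ can be divided into finitely many segments on which $g$ is quasiconvex. The maximum is attained at one of their endpoints, which proves (i).

In (ii), a maximizer $x$ lies in $(a,b)$. Near $x$, the function cannot take smaller values on both sides of $x$. Hence it is constant on one side.

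For (iii), let $g\le\alpha$ on $[x,y]\cup[y,z]$, and let $S$ be the intersection of $L(g,\le,\alpha)$ with the affine hull of $x,y,z$. The component $K$ of $S$ containing $y$ is closed and contains $x$ and $z$. Each point of $K$ is the center of a ball $V$ such that $S\cap V$ is convex, and then $K\cap V=S\cap V$. By Proposition 2.4, $K$ is convex. □

We now pass from local to global quasiconvexity in the plane. The function may be discontinuous, so the main work is to find a ball to which Lemma 3.2 applies.

**Lemma 3.4.** *Let $f$ be proper and lsc on $\mathbb R^2$, with a convex domain which has nonempty interior. Let $v_1,v_2$ be linearly independent. If $f$, $f_{v_1}$ and $f_{v_2}$ are locally quasiconvex, then $f$ is quasiconvex.*

*Proof.* Suppose not. By Lemma 3.3 (i), after adding a constant to $f$, there exist $a,b$ with

$$\max\{f(a),f(b)\}<\max_{[a,b]}f=0.$$

Some $v\in\{v_1,v_2\}$ satisfies $\langle v,b-a\rangle\neq0$. Exchanging $a$ and $b$ if necessary, we assume that $\langle v,b-a\rangle>0$. Let $V$ be a ball centered at $a$ on which $f$ and $f_v$ are quasiconvex.

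*Step 1: $f$ is negative on a segment starting at $a$.* Choose $c\in(a,b]\cap V$ with $\langle v,c-a\rangle\le-f(a)$, and put $\delta=\frac12\langle v,c-a\rangle>0$. Both $f_v(a)$ and $f_v(c)$ are at most $-\langle v,c\rangle$. Hence $f(x)\le-\langle v,c-x\rangle$ for $x\in[a,c]$. In particular,

$$f\le-\delta\quad\text{on } I=\left[a,\tfrac{a+c}2\right].$$

The values of $\langle v,\cdot\rangle$ at the two endpoints of $I$ differ by $\delta$.

*Step 2: $f(p)<0$ for some $p\in V$ outside the line through $a$ and $b$.* Assume the contrary. The domain is convex and has nonempty interior, so it contains a point $z\in V$ outside this line. On the open triangle $\Delta=\mathrm{int}\,\mathrm{co}(I\cup\{z\})$, we have $0\le f\le f(z)$. For $x$ in the relative interior of $I$, define the real number

$$\psi(x)=\liminf_{\Delta\ni y\to x}f(y).$$

Let $x\ne x'$ lie in the relative interior of $I$. Write $x'=(1-\lambda)x+\lambda\bar x$, where $\lambda\in(0,1)$ and $\bar x$ is an endpoint of $I$. Take $y_k\in\Delta$ with $y_k\to x$ and $f(y_k)\to\psi(x)$. The points $y_k'=(1-\lambda)y_k+\lambda\bar x$ lie in $\Delta$ and tend to $x'$.

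We have $f(y_k')\ge0>f(\bar x)$. Since $|\langle v,x'-\bar x\rangle|<\delta$, we also have, for large $k$,

$$f_v(y_k')-f_v(\bar x)\ge\delta-\langle v,y_k'-\bar x\rangle>0.$$

Quasiconvexity on $V$ therefore gives $f(y_k')\le f(y_k)$ and $f_v(y_k')\le f_v(y_k)$. In the limit,

$$\psi(x')\le\psi(x),\qquad\psi(x')-\langle v,x'\rangle\le\psi(x)-\langle v,x\rangle.$$

Exchanging $x$ and $x'$ shows that both are equalities. Hence $\langle v,x-x'\rangle=0$, contrary to $\langle v,b-a\rangle>0$.

*Step 3: conclusion.* On the triangle $\mathrm{co}(I\cup\{p\})\subset V$, we have $f\le\max\{-\delta,f(p)\}<0$. By Lemma 3.3 (iii) and (3.1), $f\le0$ on $\mathrm{co}\{a,b,p\}$. Lemma 3.2 now shows that $f<0$ on $U=\mathrm{int}\,\mathrm{co}\{a,b,p\}$.

Take $q\in U$. Then $f<0$ on $[a,q]\cup[q,b]$, and by Lemma 3.3 (i) its maximum there is negative. By the triangle property, $f<0$ on $[a,b]$. This is a contradiction. □

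To state the main theorem, we put

$$N(A)=\{d\in X\mid\langle v-v',d\rangle=0\text{ for all }v,v'\in A\},\qquad\sigma_A(x)=\sup_{v\in A}\langle v,x\rangle.$$

We call $A$ *collinear* if it is contained in a line. We call it *condensed* if $A\cap B(v,r)$ is uncountable for all $v\in A$ and $r>0$. We consider two conditions on $A$:

- **(A1)** $A$ is not collinear, or $A$ is condensed.
- **(A2)** $N(A)=\{0\}$, or $\mathrm{int}\,\mathrm{dom}\,\sigma_A=\emptyset$.

In $\mathbb R^n$, (A2) means that the affine hull of $A$ is $\mathbb R^n$ or that $\mathrm{cl}\,\mathrm{co}A$ contains a line.

Let $\mathcal F$ be the class of proper lsc functions on $X$ whose domain is convex and has nonempty interior. Let $\mathcal F_c$ consist of those $f\in\mathcal F$ whose restriction to $\mathrm{dom}f$ is continuous. Our local condition on $f$ is the following.

- **(L)** For each $v\in A$ and $z\in\mathrm{dom}f$, there exists $r>0$ such that (2.1) holds for all $x,y\in B(z,r)$, $u\in\partial^Cf(x)$ and $w\in\partial^Cf(y)$.

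The radius may depend on both $z$ and $v$. For $v_0\in A$, replacing $(f,A)$ by $(f_{v_0},A-v_0)$ preserves all these conditions and classes. We use this to assume that the perturbation under consideration is $0$.

**Lemma 3.5.** *Assume (A1), and let $f\in\mathcal F$ satisfy (L). If $v\in A$ and $b-a\notin N(A)$, then $f_v\le\max\{f_v(a),f_v(b)\}$ on $[a,b]$.*

*Proof.* We may assume that $v=0$ and $a,b\in\mathrm{dom}f$. By Proposition 2.6, $f_{v'}$ is locally quasiconvex for each $v'\in A$. Put $d=b-a$, and choose $v_1\in A$ with $\langle v_1,d\rangle\ne0$.

Suppose that $A$ is not collinear, and choose $v_2\in A$ such that $v_1,v_2$ are linearly independent. The linear functional

$$h\mapsto\langle v_1,d\rangle\langle v_2,h\rangle-\langle v_2,d\rangle\langle v_1,h\rangle$$

is nonzero. Since $\mathrm{dom}f$ has interior points, it does not vanish at some $h$ with $a+h\in\mathrm{dom}f$. The restrictions of $v_1,v_2$ to the span of $d$ and $h$ are then linearly independent. Lemma 3.4, applied to $(s,t)\mapsto f(a+sd+th)$, gives the assertion.

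Suppose that $A$ is collinear. Then $A\subset\mathbb Rv_1$ and $A$ is condensed. If $f(x)>\max\{f(a),f(b)\}$ for some $x\in[a,b]$, the same inequality holds for $f_{v'}$ for all $v'$ near $0$, and hence for uncountably many $v'\in A$. By Lemma 3.3 (ii), for each such $v'$ the function $t\mapsto f(a+td)$ is affine with slope $\langle v',d\rangle$ on a nonempty open subinterval of $[0,1]$. Different $v'$ give different slopes, so these intervals are pairwise disjoint. There cannot be uncountably many of them. □

We say that a condition *characterizes $A$-quasiconvexity* in a class of functions if the members of the class which satisfy it are exactly the $A$-quasiconvex ones. The following is our main theorem.

**Theorem 3.6.** *Let $A$ be a nonempty subset of $X^*$.*

(i) *Condition (L) characterizes $A$-quasiconvexity in $\mathcal F$ if and only if $A$ satisfies (A1) and (A2).*

(ii) *Condition (L) characterizes $A$-quasiconvexity in $\mathcal F_c$ if and only if $A$ satisfies (A1).*

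*Proof.* By Proposition 2.1, every $A$-quasiconvex $f\in\mathcal F$ satisfies (L).

*Sufficiency.* Assume (A1), and let $f\in\mathcal F$ satisfy (L) without being $A$-quasiconvex. We show that $f\notin\mathcal F_c$ and that (A2) fails. The use of nearby transversal segments in this step follows an idea of Khanh and Lassonde [11].

We may assume that $0\in A$ and that

$$\max\{f(a),f(b)\}<\alpha<f(x),\qquad x=(1-\lambda)a+\lambda b,\quad\lambda\in(0,1).$$

By Lemma 3.5, $b-a\in N(A)$, so $N(A)\ne\{0\}$. By (A1), $A$ has at least two points, so $N(A)$ is a proper closed subspace. Hence

$$G=\mathrm{int}(\mathrm{dom}f-a)\setminus N(A)$$

is a nonempty open set.

Let $h\in G$ and $t\in(0,1]$. Since $b-(a+th)\notin N(A)$, Lemma 3.5 gives

$$f(x+(1-\lambda)th)\le\max\{f(a+th),f(b)\}.$$

By lower semicontinuity, the left side exceeds $\alpha$ for small $t$. Therefore

$$f(a+th)>\alpha>f(a)\quad\text{for all small }t>0. \tag{3.3}$$

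Since $a+th\in\mathrm{dom}f$, this shows that $f\notin\mathcal F_c$.

For each $v\in A$, Lemma 3.5 on $[a,a+h]$ gives

$$f(a+th)-t\langle v,h\rangle\le\max\{f(a),\ f(a+h)-\langle v,h\rangle\}.$$

Letting $t\downarrow0$ and using (3.3), we obtain $\langle v,h\rangle\le f(a+h)-\alpha$. Hence $G\subset\mathrm{dom}\,\sigma_A$, and (A2) fails.

*Necessity of (A1).* If (A1) fails, we may assume that $A=\{se\mid s\in S\}$, where $e\ne0$, $0\in S\subset\mathbb R$, and $S\cap(-\rho,\rho)=\{s_1,s_2,\dots\}$ is at most countable for some $\rho>0$. Define

$$\tau(s)=\tan\frac{\pi s}{2\rho}+\sum_{k:\,s_k\le s}2^{-k}\quad(|s|<\rho),\qquad\theta(t)=\inf\{s\mid\tau(s)\ge t\}\quad(t\in\mathbb R).$$

Since $\tau$ is strictly increasing and unbounded in both directions, $\theta$ is continuous and nondecreasing with range $(-\rho,\rho)$. It equals $s_k$ on an interval of length $2^{-k}$. Put

$$\varphi(t)=\int_0^t\theta(-r)\,dr,\qquad f(x)=\varphi(\langle e,x\rangle). \tag{3.4}$$

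Then $f$ is a real-valued $C^1$ function, so $f\in\mathcal F_c$. It is not quasiconvex, since $\varphi'$ passes from positive to negative values.

For $s\in S$, the derivative of $f_{se}$ at $x$ is $(\varphi'(\langle e,x\rangle)-s)e$. If $|s|\ge\rho$, the scalar factor has constant sign. If $s=s_k$, the regions where it is positive and negative are separated by a slab of positive width. In both cases, it does not take both signs on any sufficiently small ball. Hence (L) holds.

*Necessity of (A2) in (i).* Suppose that $d\in N(A)\setminus\{0\}$ and $\mathrm{int}\,\mathrm{dom}\,\sigma_A\ne\emptyset$. We may assume that $0\in A$. Define

$$f(x)=\begin{cases}\sigma_A(x)&x\notin\mathbb Rd,\\-1&x=td,\ |t|<1,\\-2&x=td,\ |t|\ge1.\end{cases}$$

For $v\in A$, the function $\sigma_A-\langle v,\cdot\rangle$ is lsc, convex and nonnegative. Both $\sigma_A$ and $v$ vanish on $\mathbb Rd$. Hence

$$L(f_v,\le,\alpha)=\begin{cases}L(\sigma_A-\langle v,\cdot\rangle,\le,\alpha)&\alpha\ge0,\\\mathbb Rd&-1\le\alpha<0,\\\{td\mid|t|\ge1\}&-2\le\alpha<-1,\\\emptyset&\alpha<-2.\end{cases}$$

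These sets are closed and $\mathrm{dom}f=\mathrm{dom}\,\sigma_A$, so $f\in\mathcal F$. Each of them meets every open ball of radius $\|d\|$ in a convex set. By Proposition 2.6, (L) holds. The third set is not convex, so $f$ is not $A$-quasiconvex. □

**Remark 3.7.** Convexity of $\mathrm{dom}f$ is necessary for $A$-quasiconvexity. It must be assumed, since the indicator function of two disjoint closed balls satisfies (L). In $\mathbb R^n$, a convex domain with empty interior can be handled by Proposition 2.6 and Theorem 3.6 in its affine hull, with $A$ replaced by its projection onto the parallel subspace.

Next, we turn to conditions at a single point. Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\Omega\to\mathbb R$ be usc. We consider the following form of (1.1).

- **(S)** If $v\in A$, $\phi\in C^2(\mathbb R^n)$, $f_v-\phi$ has a local maximum at $x\in\Omega$, and $\nabla\phi(x)\ne0$, then $\langle\nabla^2\phi(x)d,d\rangle\ge0$ for all $d\perp\nabla\phi(x)$.

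Nothing is required when $\nabla\phi(x)=0$. The next lemma is a version of the familiar curvature criterion for convexity of connected open sets, compare [10, Section 2.1] and [5].

**Lemma 3.8.** *If a usc function $f:\Omega\to\mathbb R$ satisfies (S), then $f_v$ has the triangle property on $\Omega$ for every $v\in A$.*

*Proof.* Put $g=f_v$. Suppose that $g\le\alpha$ on $[x,y]\cup[y,z]$ and that $g(p)>\alpha$ for some $p\in[x,z]$. Then $x,y,z$ are not collinear. The condition on $g$ in (S) is invariant under affine changes of variables. We may therefore use coordinates $(s,t,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which

$$x=(-1,0,0),\qquad y=(0,1,0),\qquad z=(1,0,0).$$

When $n=2$, the variable $\xi$ is omitted.

Fix $\beta\in(\alpha,g(p))$. For sufficiently small $\rho\in(0,1)$, the compact set

$$R=\{(s,t,\xi)\mid t\ge-\rho,\ |s|\le1-t,\ \|\xi\|\le\rho\}$$

lies in $\Omega$. By upper semicontinuity, we may also assume that $g<\beta$ on the part of $R$ where $|s|=1-t$. Define

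$$q(s,t,\xi)=-t-\frac\rho8s^2+\frac2{\rho^2}\|\xi\|^2.$$

Then $q(p)\le0$, and $q\ge\rho/2$ at the points of $R$ where $t=-\rho$ or $\|\xi\|=\rho$.

Choose $\kappa\in(0,g(p)-\beta)$, and then $\lambda>0$ with $\beta+\kappa\exp(\lambda\rho/2)>\max_Rg$. Put $\phi=\beta+\kappa\exp(\lambda q)$. Then $g-\phi$ is positive at $p$ and negative on the boundary of $R$. Hence it attains its maximum over $R$ at an interior point $(\bar s,\bar t,\bar\xi)$.

At this point, $\nabla\phi=\gamma\nabla q\ne0$ for some $\gamma>0$. The vector $d=(1,-\rho\bar s/4,0)$ is orthogonal to $\nabla q$, and $\langle\nabla^2\phi\,d,d\rangle=-\gamma\rho/4<0$. This contradicts (S). □

**Theorem 3.9.** *Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex. Condition (S) characterizes $A$-quasiconvexity among usc real-valued functions on $\Omega$ if and only if $A$ is not collinear.*

*Proof.* If (S) fails for some $v,\phi,x,d$, then $f_v(x\pm td)<f_v(x)$ for small $t>0$. Thus (S) is always necessary.

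Assume that $A$ is not collinear and that $f$ satisfies (S). It suffices to show that $f$ is quasiconvex when $0\in A$. Choose linearly independent $v_1,v_2\in A$. By Lemma 3.8, the functions $f$, $f_{v_1}$ and $f_{v_2}$ have the triangle property.

If $f$ is not quasiconvex, then after adding a constant we have $\max\{f(a),f(b)\}<\max_{[a,b]}f=0$ for some $a,b\in\Omega$. By upper semicontinuity, there are balls $B_a,B_b\subset\Omega$ centered at $a,b$ on which $\sup f<0$. Applying (3.1) twice, we obtain $f\le0$ on the open convex set

$$U=\mathrm{co}(B_a\cup[a,b]\cup B_b)=\mathrm{co}(B_a\cup B_b).$$

Lemma 3.2 gives $f<0$ on $U\supset[a,b]$, a contradiction.

Finally, let $A$ be collinear. We may assume that $0\in A\subset\mathbb Re$ with $e\ne0$. Fix $x_0\in\Omega$, and put

$$f(x)=-\langle e,x-x_0\rangle^2. \tag{3.5}$$

This function is not quasiconvex on $\Omega$. In the situation of (S), $\nabla\phi(x)=\nabla f_v(x)$ is a nonzero multiple of $e$, so $d\perp e$. Hence $\langle\nabla^2\phi(x)d,d\rangle\ge\langle\nabla^2f(x)d,d\rangle=0$, and (S) holds. □

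For a locally Lipschitz function $f$ on an open convex set $\Omega\subset X$, we can weaken (L) by fixing one of the two points together with its subgradient.

- **(P)** For each $v\in A$, $x\in\Omega$ and $u\in\partial^Cf(x)$, there exists $r>0$ such that (2.1) holds for all $y\in B(x,r)\cap\Omega$ and $w\in\partial^Cf(y)$.

**Theorem 3.10.** *Let $\Omega\subset X$ be nonempty, open and convex. Condition (P) characterizes $A$-quasiconvexity among locally Lipschitz functions on $\Omega$ if and only if $A$ is not collinear.*

*Proof.* Condition (P) is always necessary. To see this, apply Proposition 2.1 to the function which equals $f_v$ on a closed ball in $\Omega$ and $\infty$ elsewhere.

Assume that $A$ is not collinear and that $f$ satisfies (P). Given $a,b\in\Omega$, choose a finite-dimensional subspace $E$ containing $a,b$ such that the restrictions to $E$ of the elements of $A$ are not collinear. Give $E$ an inner product, with norm $|\cdot|$. By Theorem 3.9, it suffices to verify (S) on $\Omega\cap E$.

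Suppose that (S) fails there for $v,\phi,x,d$, and put $p=\nabla\phi(x)\ne0$. By Proposition 2.5 (i) and (ii), some $u\in\partial^Cf(x)$ satisfies $(u-v)|_E=p$. Let $r$ be given by (P). Choose $\varepsilon>0$ such that

$$c=\varepsilon|p|^2+\tfrac12\langle\nabla^2\phi(x)d,d\rangle<0,$$

and put $y_t=x+td+\varepsilon t^2p$. For small $t>0$, we have $y_t\in B(x,r)\cap\Omega$ and

$$f_v(y_t)-f_v(x)\le\phi(y_t)-\phi(x)=ct^2+o(t^2)<0.$$

By Proposition 2.5 (iii), there exist $y\in(x,y_t)$ and $w\in\partial^Cf(y)$ with $\langle w-v,x-y\rangle>0$. On the other hand, $\langle u-v,y-x\rangle$ is a positive multiple of $\varepsilon t^2|p|^2$. This contradicts (P).

If $0\in A\subset\mathbb Re$ with $e\neq0$, consider (3.5) again. The derivative of $f_v$ at $x$ is $\gamma(x)e$, where $\gamma$ is continuous. If $\gamma(x)=0$, then (2.1) is trivial. Otherwise, $\gamma$ has constant sign near $x$, and (2.1) holds for $y$ near $x$. Thus (P) holds, although $f$ is not quasiconvex. □

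## 4. Discussions and applications

In this section, we specialize the results to convex and finite sets $A$ and to smooth functions. We then give two examples.

### 4.1. Convex sets and finite sets

We first obtain a local version of Theorem 2.2.

**Corollary 4.1.** *Let $A\subset\mathbb R^n$ be a convex set with at least two points, and let $f\in\mathcal F$. Assume that $\mathrm{int}A\ne\emptyset$ or $f\in\mathcal F_c$. Then $f$ is $A$-quasiconvex if and only if every point of $\mathrm{dom}f$ has a neighborhood in which each pair $x,y$ satisfies one of (i)–(iii) in Theorem 2.2.*

*Proof.* Necessity follows from Theorem 2.2. Conversely, each of (i)–(iii) implies (2.1) for all $v\in A$, $u\in\partial^Cf(x)$ and $w\in\partial^Cf(y)$. In case (i), this is because the two terms in (2.1) have a nonpositive sum. Hence (L) holds. The set $A$ is condensed, and $\mathrm{int}A\neq\emptyset$ implies $N(A)=\{0\}$. Theorem 3.6 now applies. □

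Theorem 3.6 also covers finite sets, which lie outside the scope of Theorem 2.2 unless they are singletons.

**Corollary 4.2.** *Let $n\ge2$, and let $A\subset\mathbb R^n$ be finite and nonempty. Condition (L) characterizes $A$-quasiconvexity in $\mathcal F$ if and only if $A$ contains $n+1$ affinely independent points. It does so in $\mathcal F_c$ if and only if $A$ contains three affinely independent points.*

*Proof.* The set $A$ is not condensed, and $\mathrm{dom}\,\sigma_A=\mathbb R^n$. Apply Theorem 3.6. □

**Remark 4.3.** In an Asplund space, Proposition 2.3 holds for the Fréchet subdifferential [13, Theorem 3.49], which is contained in $\partial^C$. Hence Proposition 2.6 and Theorem 3.6 hold for that subdifferential, with the same proofs. For functions in $\mathcal F$, this extends the quasimonotonicity criterion of [6] from balls to all sets satisfying (A1) and (A2), and restricts it to nearby points.

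### 4.2. The Hessian test

For $C^2$ functions, one usually imposes (1.1) at critical points as well. This gives the following condition.

- **(H)** If $v\in A$ and $\langle\nabla f(x)-v,d\rangle=0$, then $\langle\nabla^2f(x)d,d\rangle\ge0$.

Some collinear sets now become admissible, and we can identify them.

**Theorem 4.4.** *Condition (H) characterizes $A$-quasiconvexity in $C^2(\mathbb R^n)$ if and only if one of the following holds:*

(i) *$A$ is not collinear;*

(ii) *$A$ is collinear, and $\mathrm{cl}A\cap B(v,r)$ has positive one-dimensional measure for all $v\in A$ and $r>0$.*

*In these cases, (H) is also a characterization in $C^2(\Omega)$ for every nonempty open convex $\Omega\subset\mathbb R^n$.*

*Proof.* By Taylor's formula, (H) is always necessary. It implies (S), because $\nabla\phi=\nabla f_v$ and $\nabla^2\phi-\nabla^2f$ is positive semidefinite at a local maximizer of $f_v-\phi$. Thus case (i) follows from Theorem 3.9.

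In case (ii), suppose that $f$ satisfies (H), that $0\in A\subset\mathbb Re$, and that $f$ is not quasiconvex. By continuity, quasiconvexity fails on a segment $[a,a+d]$ with $\langle e,d\rangle\ne0$. Put

$$\varphi(t)=f(a+td),\qquad C=\{\langle v,d\rangle\mid v\in A\}.$$

There exist $t_1<t_2$ in $[0,1]$ with $\varphi'(t_1)>0>\varphi'(t_2)$. The set $\mathrm{cl}C\cap(\varphi'(t_2),\varphi'(t_1))$ has positive measure. By Sard's theorem in one variable, it contains a regular value $c$ of the $C^1$ function $\varphi'$.

Let $t_0$ be the first point of $[t_1,t_2]$ at which $\varphi'=c$. Then $\varphi''(t_0)<0$. Hence $\varphi'$ maps an interval on which $\varphi''<0$ onto a neighborhood of $c$. This neighborhood meets $C$, which contradicts (H).

Now suppose that neither (i) nor (ii) holds. We may assume that $A=\{se\mid s\in S\}$, where $e\ne0$, $0\in S$, and $Z=\mathrm{cl}S\cap[-\rho,\rho]$ is a null set for some $\rho>0$. Decreasing $\rho$, we may assume that $Z\subset(-\rho,\rho)$. Choose continuous functions $\chi_k:\mathbb R\to[0,1]$ which equal $1$ on $Z$, vanish outside the $1/k$-neighborhood of $Z$, and satisfy $\int\chi_k\le2^{-k}$. Put

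$$m(s)=\frac1{\rho^2-s^2}+\sum_{k=1}^\infty\chi_k(s),\qquad\tau(s)=\int_0^sm(r)\,dr\qquad(|s|<\rho).$$

The map $m:(-\rho,\rho)\to(0,\infty]$ is continuous, locally integrable, and infinite exactly on $Z$. Hence $\tau$ is an increasing homeomorphism onto $\mathbb R$. Its inverse $\theta$ is $C^1$, with $\theta'=1/m(\theta)$, where $1/\infty=0$.

Define $\varphi$ and $f$ by (3.4) with this $\theta$. Then $f$ is $C^2$ and is not quasiconvex. Moreover, $\varphi''(t)=0$ whenever $\varphi'(t)\in S$. If $s\in S$ and $\langle\nabla f(x)-se,d\rangle=0$, then $\langle e,d\rangle=0$ or $\varphi'(\langle e,x\rangle)=s$. In both cases, $\langle\nabla^2f(x)d,d\rangle=0$. Thus (H) holds. □

### 4.3. Two examples

The first example shows that Theorem 3.6 relies on the operator being a subdifferential.

**Example 4.5.** Let $h:\mathbb R\to[-1,1]$ be continuous and nondecreasing, with $h=0$ on $[-1,1]$ and $h(\pm2)=\pm1$. Define $T(x)=(h(x_2),0)$ on $\mathbb R^2$, and let

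$$A=\{(0,0),(1,0),(1,-1)\}.$$

The map $T$ is quasimonotone on small balls, because $h(x_2)$ does not take both signs on them. It is not quasimonotone on $\mathbb R^2$, as the points $(0,-2)$ and $(-1,2)$ show.

For the other two elements $v$ of $A$, the map $T-v$ is quasimonotone on $\mathbb R^2$. Indeed, a violation of (2.1), with $d=y-x$, means that

$$h(y_2)d_1<\langle v,d\rangle<h(x_2)d_1.$$

This forces $d_1d_2<0$ and $|\langle v,d\rangle|<|d_1|$, which is impossible for $v=(1,0)$ and for $v=(1,-1)$. Thus three affinely independent translates of a continuous map can be locally quasimonotone without all being quasimonotone.

The second example shows that (P) cannot replace (L) for lsc functions.

**Example 4.6.** On $\mathbb R^n$, let $f(x)=-\sqrt{-x_1}$ for $x_1\le0$, and $f(x)=1$ for $x_1>0$. Then $f\in\mathcal F$, and $f$ is convex on each of the two open half spaces $x_1<0$ and $x_1>0$.

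Near a point $(x,0)$ with $x_1=0$, the epigraph of $f$ is

$$\{(y,r)\mid y_1\le-(\min\{r,0\})^2\}.$$

This set has a $C^1$ boundary, and the last component of its normal at $(x,0)$ is zero. Hence $\partial^Cf(x)=\emptyset$ when $x_1=0$, and (P) holds even for $A=\mathbb R^n$. However, $f$ is not convex, so it is not $\mathbb R^n$-quasiconvex.
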